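# A Unified Characterization of the Functions that Shallow Neural Networks Approximate at a Given Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universality guarantees that one-hidden-layer networks approximate any function, but it does not tell which functions they approximate quickly. In one dimension this is settled by the theory of free-knot splines. This paper settles it in every dimension $n$, for the $L^2$ error and compactly supported targets. The main result is: *a function is approximated at the rate $N^{-\alpha}$ by networks of $N$ rectified polynomial units exactly when its Radon transform has Besov smoothness $n\alpha+(n-1)/2$ in $L^\tau$, where $1/\tau=\alpha+1/2$*. The result holds for all rates below saturation, loses no logarithm, and does not restrict the weights. Its core is a Bernstein inequality for networks. With polynomially bounded weights, the same criterion gives the approximation exponent of each target for the sigmoid, tanh, arctangent, softplus, ELU, GELU, SiLU and Mish activations. As an application we find the rates on the Sobolev classes $W^{s,q}$ with $q<2$.

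**Highlights**

- The approximation spaces of shallow ReLU$^k$ networks are identified, away from the boundary, in all dimensions.
- The Bernstein inequality allows arbitrarily large weights and arbitrarily close neurons.
- One quantity, independent of the activation, governs the rate for all the standard activations.
- On $W^{s,q}$ with $q<2$, shallow networks beat linear methods but fall short of wavelets.

## 1. Introduction

An artificial neuron applies an activation function to an affine function of its input, and the simplest network adds up $N$ neurons. *The first question about this model was whether it can approximate every function.* Cybenko [1] answered it for sigmoidal activations, and Leshno et al. [2] for nonpolynomial ones. Bui-Thanh [3] treated the common activations in one constructive framework, based on bell-shaped combinations of neurons, and asked which activation is better and in which sense.

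*The second question was how many neurons are needed.* Barron [4] obtained the rate $N^{-1/2}$ under a Fourier condition, and sharp rates on variation spaces are due to Siegel and Xu [5]. For $s$ derivatives in $n$ variables, the rate $N^{-s/n}$ was proved by Mhaskar [6] and Petrushev [7]. Maiorov and Meir [8] showed that it is optimal up to logarithms for the logistic and piecewise polynomial activations. In particular, the rate $N^{-1/2}$ stated in [3] for all Lipschitz functions cannot hold when $n\ge3$. Mao, Siegel and Xu [9] extended the Sobolev rates for ReLU$^k$. They left open the classes $W^{s,q}$ with $q<2$, and singled out the nonlinear regime as a difficult problem.

These results give sufficient conditions, or worst cases over a class. *The question behind them is which functions admit a given rate.* For $n=1$ the answer is a Besov space, by Petrushev's theorem on free-knot splines [10]. For $n\ge2$ the problem is discussed by DeVore, Hanin and Petrova [11], and to our knowledge no characterization was available.

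The Radon transform has long been the natural candidate. It describes the variation norm of a ReLU network [12, 13]. It also underlies the ridgelets of Candès [14] and Donoho [15], and Candès [16] compared ridgelet thresholding with sigmoidal networks. What was missing is an inverse theorem for networks whose weights may be huge and may cancel on the domain.

The objective of this paper is to supply that theorem and its direct counterpart. The contributions are: i) a sharp Bernstein inequality for ReLU$^k$ networks with unrestricted weights (Theorem 1); ii) an exact description of their approximation spaces (Theorem 2); iii) a description of the approximation exponent for a general class of activations (Theorem 3); and iv) the $L^2$ rates on $W^{s,q}$ for $q<2$ (Theorem 4).

Section 2 fixes notations, and Section 3 introduces the coefficients that measure the Radon transform. Sections 4 and 5 prove the direct and inverse estimates, which Section 6 combines. Section 7 treats the existing activations, Section 8 treats Sobolev classes, and Section 9 concludes.

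## 2. Notations

Throughout, $n\ge2$, $\Omega\subset\mathbb R^n$ is a bounded open set, and $B$ is a ball containing $\overline\Omega$. We put
$$\Sigma_N(\sigma)=\Big\{\sum_{j=1}^Nc_j\sigma(w_j\cdot x-b_j)\Big\},$$
and call $c_j,w_j,b_j$ the weights. For an integer $k\ge0$, the rectified polynomial unit is $\sigma_k(t)=t^k1_{t>0}$, and
$$E_N(f)=\inf_{g\in\Sigma_N(\sigma_k)}\|f-g\|_{L^2(\Omega)}.$$
We write $\hat f$ for the Fourier transform and $\langle\xi\rangle=1+|\xi|$. Constants in $\lesssim$ never depend on $N$, the network, or a scale or position.

We use tensor-product Daubechies wavelets $\psi_Q(z)=\ell^{-n/2}\psi((z-z_Q)/\ell)$, with scales $\ell=\ell_Q\in\{1,\frac12,\frac14,\dots\}$. Here $\psi$ belongs to a finite list of compactly supported $C^L$ functions, and has $L$ vanishing moments when $\ell<1$. The integer $L$ is taken large in terms of the exponents at hand.

The following facts are standard.

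**(F1)** [17] The quasi-norm of $F\in B^t_{\tau,\tau}(\mathbb R^n)$ is equivalent to the $\ell^\tau$ quasi-norm of $\ell_Q^{\,n/\tau-n/2-t}\langle F,\psi_Q\rangle$. These spaces are locally invariant under diffeomorphisms and multiplication by smooth functions. A classical Fourier multiplier of order $m$ maps $B^t_{\tau,\tau}$ to $B^{t-m}_{\tau,\tau}$.

**(F2)** [18] Let $0<\alpha<\beta$, $1/\tau=\alpha+\frac12$, $1/\theta=\beta+\frac12$, and
$$K(c,t)=\inf_{c=c'+c''}\big(\|c'\|_{\ell^2}+t\|c''\|_{\ell^\theta}\big).$$
The sequence $(2^{j\alpha}K(c,2^{-j\beta}))_{j\ge0}$ is in $\ell^\tau$ iff $c\in\ell^\tau$. It is bounded iff $\#\{Q:|c_Q|>t\}=O(t^{-\tau})$.

**(F3)** [19] Let $\mathcal Rf(\omega,b)=\int_{\omega\cdot x=b}f$ be the Radon transform, defined on $\mathcal Z=S^{n-1}\times\mathbb R$. Its Fourier transform in $b$ is $\hat f(\zeta\omega)$. Suppose that $\varphi\in C_c^\infty(S^{n-1}\times(-1,1))$ is even and that, for each $m$, $\int\varphi(\omega,b)b^m\,db$ is a homogeneous polynomial of degree $m$ in $\omega$. Then $\varphi=\mathcal R\phi$ for a smooth $\phi$ compactly supported in the open unit ball.

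## 3. Radon transform and plates

Write $x=(x_1,x')$ and label the hyperplane $x_1+a\cdot x'=b$ by $z=(a,b)\in\mathbb R^n$. The dual variable is $(\eta,\zeta)$. In this chart the Radon transform and its adjoint are
$$\mathcal R_1f(a,b)=\int f(b-a\cdot x',x')\,dx',\qquad \mathcal R_1^*G(x)=\int G(a,x_1+a\cdot x')\,da.$$
For a function $h$ on the chart put $\tilde h(\omega,b)=|\omega_1|^{-1}h(\omega'/\omega_1,b/\omega_1)$, so that $\mathcal Rf=\widetilde{\mathcal R_1f}$. Permuting the coordinates gives $n$ charts $\mathcal R_i$. We write formulas for $i=1$.

Fix a box $Z=[-2,2]^{n-1}\times[-b_0,b_0]$, with $b_0$ large in terms of $B$. The index $Q$ runs over the $n$ charts and, in each chart, over the wavelets whose support meets $Z$. With $z_Q=(a_Q,b_Q)$ and $\lambda_Q(x)=x_1+a_Q\cdot x'-b_Q$, define the *plate*
$$\rho_Q=\ell^{-\frac{n-1}2}\mathcal R_1^*\psi_Q=\ell^{-1/2}\Psi(\lambda_Q(x)/\ell,x'),\qquad \Psi(t,x')=\int\psi(a,t+a\cdot x')\,da. \tag{1}$$
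Within $B$ it is supported at distance $O(\ell)$ from a hyperplane. Plates are a variant of the ridgelets of [14, 15].

For $f$ supported in $B$ put $f_Q=\int f\rho_Q$. By (F1), with $1/\tau=\alpha+\frac12$,
$$(f_Q)\in\ell^\tau\iff\mathcal Rf\in B^{\,n\alpha+(n-1)/2}_{\tau,\tau}(\mathcal Z). \tag{2}$$

**Lemma 1.** *For $f$ supported in $B$ and $s\in\mathbb R$,*
$$\sum_Q\ell_Q^{-2s}f_Q^2\lesssim\|f\|_{H^s}^2,\qquad \|f\|_2^2\lesssim\sum_Qf_Q^2.$$
*Moreover, $\|\sum d_Q\rho_Q\|_{L^2(B)}\lesssim\|d\|_{\ell^2}$.*

*Proof.* Let $F=\vartheta(a)\mathcal R_1f$ with $\vartheta\in C_c^\infty$. Its Fourier transform in $b$ is $\vartheta(a)\hat f(\zeta,\zeta a)$, and
$$\hat F(\eta,\zeta)=\int f(x)e^{-\mathrm i\zeta x_1}\hat\vartheta(\eta+\zeta x')\,dx.$$
Let $V=\{|\zeta|\ge1,\ |\eta|\le2|\zeta|\sup_B|x|\}$. The last formula shows that, for every $M$,
$$|\hat F(\eta,\zeta)|\lesssim\langle(\eta,\zeta)\rangle^{-M}\|f\|_{H^{-M}}\quad\text{outside }V. \tag{3}$$
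On $V$ we use Plancherel's theorem in $a$ and the substitution $\xi=(\zeta,\zeta a)$, whose Jacobian is $|\zeta|^{n-1}$. This gives $\|F\|_{H^{s+(n-1)/2}}\lesssim\|f\|_{H^s}$, and hence the first bound. The same substitution, summed over the charts, gives the second. The third is dual to the first with $s=0$. ∎

**Lemma 2.** *Every $f\in L^2$ supported in $B$ can be written on $B$ as $f=\sum d_Q\rho_Q$, where $K(d,t)\lesssim K((f_Q),t)$ for $t\le1$, and $\sum\ell_Q^{-2s}d_Q^2\lesssim\|f\|_{H^s}^2$ for $s\ge0$.*

*Proof.* Take a partition of unity $\vartheta_i$ on the set of directions, with $\vartheta_i$ supported in $(-2,2)^{n-1}$ in the $i$th chart. Put $F_i=\vartheta_i\mathcal R_if$. Fourier inversion gives
$$f=(2\pi)^{1-n}\sum_i\mathcal R_i^*|D_b|^{n-1}F_i.$$
On $B$ we may multiply $|D_b|^{n-1}F_i$ by a cutoff supported in $Z$. Expanding the result in wavelets defines $d$.

Let $m$ be a classical symbol of order $n-1$ that equals $|\zeta|^{n-1}$ on $V$. By (3), $|D_b|^{n-1}F_i-m(D)F_i$ has all derivatives $O(\|f\|_2)$. It therefore contributes $O(\|f\|_2)$ to each of the sequence norms involved. Also, $F_i$ is a fixed cutoff times $\sum\ell_Q^{(n-1)/2}f_Q\psi_Q$. By (F1), the contribution of $m(D)F_i$ is thus a linear function of $(f_Q)$, bounded on $\ell^\theta$ and on the weighted spaces $\ell^2$. Finally, $t\|f\|_2\lesssim K((f_Q),t)$ by Lemma 1. ∎

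For a nonzero affine function $\lambda$, put
$$\Delta(\lambda,Q)=1+\ell_Q^{-1}\operatorname{dist}(\lambda,\lambda_Q),$$
with the distance taken in projective space. At each scale, $O(t^n)$ indices satisfy $\Delta(\lambda,Q)\le t$. The next lemma says that a neuron only sees the plates near its own hyperplane.

**Lemma 3.** *Let $\chi\in C_c^\infty(B)$, $M\in\mathbb N$, and $\lambda(x)=w\cdot x-b$ with $|(w,b)|=1$.*

*i) The function $\Phi_Q(\lambda)=\int\sigma_k(\lambda)\chi\rho_Q$ satisfies $|\nabla^j\Phi_Q|\lesssim\ell_Q^{\,k+1/2-j}\Delta(\lambda,Q)^{-M}$ for $j\le M$.*

*ii) Suppose that $\sigma$ is smooth away from $0$ and*
$$|t^j\sigma^{(j)}(t)|\le C_j\langle t\rangle^k\qquad(t\ne0,\ j\ge0). \tag{4}$$
*Then $|\int\sigma(t\lambda)\chi\rho_Q|\lesssim\langle t\rangle^k\ell_Q^{1/2}\Delta(\lambda,Q)^{-M}$ for $t\ge0$.*

*Proof.* In the variables $y=(\lambda_Q(x)/\ell,x')$ we have $\lambda=\ell\,p\cdot(y,1)$, where
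$$p=\big(w_1,\ (w'-w_1a_Q)/\ell,\ (w_1b_Q-b)/\ell\big),\qquad |p|\asymp\Delta(\lambda,Q)\lesssim1/\ell.$$
For $\ell<1$, the function $\Psi$ has $L$ vanishing moments in $y_1$. Expanding $\chi$ in $y_1$, we obtain for any fixed large $m$
$$\chi\Psi=\partial_{y_1}^mU_1+\ell^mU_2,$$
where $U_1,U_2$ have bounded supports and bounded $C^{2m}$ norms. For $\ell=1$ we take $U_1=0$.

For i), this gives $\Phi_Q=\ell^{k+1/2}\big((-p_1)^mI_1(p)+\ell^mI_2(p)\big)$. Here $I_1$ is the pairing of $U_1$ with $\sigma_k^{(m)}(p\cdot(y,1))$, and $I_2$ is that of $U_2$ with $\sigma_k(p\cdot(y,1))$. These functions are $C^M$ away from $0$, and homogeneous of degrees $k-m$ and $k$. The bound follows because $|p_1|\le1$.

For ii), put $\Xi(y)=\sigma(t\ell\,p\cdot(y,1))=O(\langle t\rangle^k)$. It suffices to show $|\int\Xi\,\partial_{y_1}^mU_1|\lesssim\langle t\rangle^k|p|^{-m}$ for large $|p|$. If $|p_j|\gtrsim|p|$ for some $2\le j\le n$, use $\partial_{y_1}\Xi=(p_1/p_j)\partial_{y_j}\Xi$ and integrate by parts. Otherwise $|p\cdot(y,1)|\asymp|p|$ on the support of $U_1$, and (4) bounds $\partial_{y_1}^m\Xi$ as required. ∎

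## 4. Error estimation for sums of plates

The direct estimate needs only a one-dimensional property of the activation.

**Definition 1.** An activation has *order* $\kappa\in(\frac12,\infty]$ if, for every $\beta<\kappa$, each sufficiently smooth compactly supported function on $\mathbb R$ is within $O(m^{-\beta})$ in $L^2(\mathbb R)$ of a network with $m$ neurons and weights of size $m^{O(1)}$.

**Proposition 1.** *Let $\sigma$ have order $\kappa$, let $\frac12<\beta<\kappa$, and put $1/\theta=\beta+\frac12$. If $\|d\|_{\ell^\theta}\le1$, then $\sum d_Q\rho_Q$ is within $O(N^{-\beta})$ of $\Sigma_N(\sigma)$ in $L^2(B)$. If only scales $\ell_Q\ge N^{-A}$ occur, the weights can be taken of size $N^{O(1)}$.*

We allot neurons according to the size of the coefficients, as DeVore and Ron [20] do for scattered translates. Since plates overlap heavily, we make their errors orthogonal by the unbiased multilevel sampling of [21].

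*Proof.* Let $B'$ be the projection of $B$ to the variable $x'$, and write $\psi(a,b)=\psi_1(a)\psi_2(b)$. Replace the integral in (1) by a Riemann sum of step $h$. By Poisson summation the error in $L^2(\mathbb R\times B')$ is $O(h^L)$. Then replace $\psi_2$ by a network with $m$ neurons and error $O(m^{-\beta'})$, where $\beta<\beta'<\kappa$. This uses $O(mh^{1-n})$ neurons. Taking $h=m^{-\beta'/L}$ with $L$ large, we obtain networks $\Psi_j\in\Sigma_{2^j}(\sigma)$ with
$$\|\Psi-\Psi_j\|_{L^2(\mathbb R\times B')}\lesssim2^{-j\beta}.$$
Substituting their successive differences in (1) gives $\rho_Q=\sum_{j\ge0}g_{Q,j}$, where $g_{Q,j}\in\Sigma_{2^{j+1}}(\sigma)$ and $\|g_{Q,j}\|_{L^2(B)}\lesssim2^{-j\beta}$.

Put $m_Q=N|d_Q|^\theta$ and discard the terms with $m_Q<1$. By Lemma 1 this costs $O(N^{-\beta})$. Keep each remaining pair $(Q,j)$ independently with probability
$$p_{Q,j}=\min\{1,(m_Q2^{-j})^{1/\theta}\},$$
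and add up $d_Qg_{Q,j}/p_{Q,j}$ over the pairs kept.

Since $1/\theta>1$, the expected sum of $2^{j+1}$ over these pairs is $\lesssim\sum m_Q\le N$. The random network is unbiased, and since $\beta>\frac12$ its variance is
$$\lesssim\sum_Qd_Q^2\sum_{2^j>m_Q}2^{-2j\beta}(2^j/m_Q)^{\beta+1/2}\lesssim\sum_Qd_Q^2m_Q^{-2\beta}=N^{-2\beta}\sum_Q|d_Q|^\theta.$$
By Markov's inequality, some outcome has $O(N)$ neurons and error $O(N^{-\beta})$. Every pair kept in it has $2^j\lesssim N$, which gives the bound on the weights. ∎

## 5. A Bernstein inequality for rectified polynomial units

**Theorem 1.** *Let $\chi\in C_c^\infty(\Omega)$ and $0<\tau\le2$. Every $g\in\Sigma_N(\sigma_k)$ satisfies*
$$\big\|\big((\chi g)_Q\big)\big\|_{\ell^\tau}\lesssim N^{1/\tau-1/2}\,\|g\|_{L^2(\Omega)}.$$

A network is an atomic measure on the set of hyperplanes. The difficulty is that $\|g\|_{L^2(\Omega)}$ controls the Fourier transform of this measure only on a cone. We recover the missing information from the gaps between the atoms, and show that narrow gaps are rare.

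By Lemma 1 and Hölder's inequality we may assume $\tau\le1$. By a partition of unity we may assume that $\chi$ is supported in a ball whose eightfold dilate lies in $\Omega$. Choose coordinates in which this dilate is the unit ball $U$. This affects only the constants in Lemmas 1 and 3.

Assume $\|g\|_{L^2(U)}\le1$ and write $g=\text{const}+\sum c_j\sigma_k(\omega_j\cdot x-b_j)$ with $|\omega_j|=1$. Put
$$\gamma=k+\tfrac12,\qquad r=\gamma+\tfrac n2.$$

### 5.1. From networks to atomic measures

In any rotated coordinate system, define $\mathcal L(\varphi)=\sum_jc_j\omega_{j,1}^{k+1}\varphi(\omega_j,b_j)$. For $\phi\in C_c^\infty(U)$,
$$k!\,|\mathcal L(\mathcal R\phi)|=\Big|\int g\,\partial_1^{k+1}\phi\Big|\le\|\partial_1^{k+1}\phi\|_2. \tag{5}$$
We first show that cancellation on $U$ can hide at most a power of $N$.

**Lemma 4.** *There is an integer $C_0=C_0(n,k)$ such that $|\mathcal L(\varphi)|\lesssim N^{C_0}\|\varphi\|_{C^{C_0}}$ for every smooth even $\varphi$ on $\mathcal Z$ supported in $|b|\le3/4$.*

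*Proof.* Expand $\varphi=\sum_YY(\omega)\varphi_Y(b)$ in orthonormal spherical harmonics, and fix $Y$ of degree $l$. Choose an even $v\in C_c^\infty(-1,1)$ with $0\le v\le1$ that vanishes at all $\pm b_j$. We can arrange that $v=1$ on $[-1,1]$ outside a set of measure $(l+1)^{-2}$, and that $|v^{(m)}|\lesssim(N(l+1)^2)^m$.

A polynomial $p$ of degree at most $l$ satisfies $\|p\|_\infty^2\le\frac12(l+1)^2\|p\|_2^2$ on $[-1,1]$. Hence $\int vp^2\ge\frac12\|p\|_2^2$. There is therefore a unique such $p$ for which $h=\varphi_Y-vp$ is orthogonal to all polynomials of degree at most $l$. It has the parity of $l$, and $\|p\|_2\le2\|\varphi_Y\|_2$.

By (F3), $Yh=\mathcal R\phi$ with $\phi\in C_c^\infty(U)$ and $\|\partial_1^{k+1}\phi\|_2\lesssim\|h\|_{H^r}$. Since $v(b_j)=0$, (5) and Markov's inequality for polynomials give
$$|\mathcal L(Y\varphi_Y)|=|\mathcal L(Yh)|\lesssim N^{\lceil r\rceil}(l+1)^{2\lceil r\rceil+1}\|\varphi_Y\|_{H^{\lceil r\rceil}}.$$
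Now sum over $Y$, using the smoothness of $\varphi$ in $\omega$. ∎

Take a finite smooth partition of unity $\Theta_\nu$ on the unoriented hyperplanes meeting $\overline U/8$. We choose it so that, in a suitably rotated chart, $\Theta_\nu$ is supported in $\{|a|\le\frac18,\ |b|\le\frac14\}$. On that chart define
$$\mu_\nu(h)=\mathcal L(\widetilde{\Theta_\nu h}),$$
which is a measure with at most $N$ atoms. The identity $\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k$ shows that
$$g=p_0+\sum_\nu g_\nu\ \text{ on }U/8,\qquad g_\nu(x)=\int\sigma_k(x_1+a\cdot x'-b)\,d\mu_\nu(a,b), \tag{6}$$
where $p_0$ is a polynomial of degree at most $k$. Testing (6) against fixed smooth functions and using Lemma 4, we see that the coefficients of $p_0$ are $O(N^{C_0})$.

Fix $\nu$ and write $\mu=\mu_\nu$ and $\Theta=\Theta_\nu$.

**Lemma 5.** *Let $\Gamma=\{|\eta|\le|\zeta|/8\}$ and $s>0$. On $\Gamma$ we have $\hat\mu=\hat\mu'+\hat\mu''$, where $\|\mu'\|_{H^{-r}}\lesssim1$ and $\|\mu''\|_{H^s}\lesssim N^{C_0}$.*

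*Proof.* It suffices to prove that
$$|\mu(h)|\lesssim\|h\|_{H^r}+N^{C_0}\|h\|_{H^{-s}} \tag{7}$$
for Schwartz functions $h$ with spectrum in $\Gamma$. Indeed, $\hat\mu/(\langle\xi\rangle^r+N^{C_0}\langle\xi\rangle^{-s})$ is then bounded in $L^2(\Gamma)$, and we split $\Gamma$ according to the larger term of the denominator.

Call a function *negligible* on a set if each of its Schwartz seminorms there is $O(\|h\|_{H^{-s}})$. Put $h_1=\Theta h$. If $\xi'\in\Gamma$ and $\xi$ lies in $\{|\eta|\ge|\zeta|/6\}\cup\{|\zeta|\le1\}$, then $\langle\xi-\xi'\rangle\gtrsim\langle\xi\rangle+\langle\xi'\rangle$. So $\hat h_1$ is negligible on the latter set.

Let $m(\zeta)$ be smooth and even, zero near $0$ and one for $|\zeta|\ge1$. Then $h_1-m(D_b)h_1$ is negligible. Define
$$\phi_0=(2\pi)^{1-n}\mathcal R_1^*\big(m(D_b)|D_b|^{n-1}h_1\big).$$
By Fourier inversion and Plancherel's theorem, $\mathcal R_1\phi_0=m(D_b)h_1$ and $\|\partial_1^j\phi_0\|_2\lesssim\|h\|_{H^r}$ for $j\le k+1$.

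The formula
$$\phi_0(x)=(2\pi)^{-n}\int m(\zeta)|\zeta|^{n-1}\hat h_1(-\zeta x',\zeta)e^{\mathrm i\zeta x_1}\,d\zeta$$
shows that $\phi_0$ is negligible for $|x'|\ge1/5$. It is also negligible for $|x'|\le1/4$ and $|x_1|\ge2/5$. There $|x_1+a\cdot x'-b|\ge1/10$ on the support of $\Theta$, and the kernel of $m(D_b)|D_b|^{n-1}$ agrees with a Schwartz function away from $0$.

Take $\chi_0\in C_c^\infty(\frac34U)$ equal to one on $\{|x'|\le\frac14,\ |x_1|\le\frac12\}$, and put $\phi=\chi_0\phi_0$. Then $\phi-\phi_0$ is negligible. Hence $\tilde h_1-\mathcal R\phi$ has $C^{C_0}$ norm $O(\|h\|_{H^{-s}})$, and it is even and supported in $|b|\le3/4$. Lemma 4 and (5) give (7). ∎

### 5.2. A linear number of cubes controls the measure

Put $C_1=\lceil r\rceil+2$ and $J=4(n+1)(C_0+C_1)$. Fix an even integer $M\ge2(J+n+\gamma)$, and then a small $\varepsilon>0$. After contracting the variable $a$, Lemma 5 holds for the wide cone
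$$\Gamma=\{|\zeta|\ge\varepsilon|\eta|\},$$
with constants depending on $\varepsilon$. In the rest of this section, distances in the chart are taken in the maximum norm.

Let $P$ run over the dyadic cubes in $[-4,4]^n$ with side $\ell_P\le1$ and center $z_P$. Write $\varphi_P=\varphi((\cdot-z_P)/\ell_P)$. Let $\mathcal F$ consist of the functions supported in $[-2,2]^n$ with $C^M$ norm at most one, and put
$$u_P=\ell_P^{\gamma}\sup_{\varphi\in\mathcal F}|\mu(\varphi_P)|.$$
At each scale $O(N)$ of these numbers are nonzero. So $u\in\ell^\theta$ for every $\theta>0$, although we have no uniform bound yet.

Order the atoms so that each one is as far as possible from its predecessors. Let $\operatorname{rad}(z)$ be that distance, with the value $\infty$ for the first atom. For every $\delta>0$, the atoms with $\operatorname{rad}\ge\delta$ are $\delta$-separated. Every atom is at distance less than $\delta$ from one of them, which we call its *$\delta$-representative*.

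**Lemma 6.** *For each $0<\theta\le1$ there are a set $\mathcal T$ of $O(N)$ cubes and numbers $A(P,T)\ge0$ such that*
$$u_P\le\sum_{T\in\mathcal T}A(P,T)u_T,\qquad\sum_PA(P,T)^\theta\lesssim1.$$

*Proof.* Let $H$ be a large power of two. Put $P\in\mathcal T$ if $\ell_P>1/H$, or if two atoms within $(H+2)\ell_P$ of $z_P$ are more than $\ell_P/(2H)$ apart. In the second case their $\ell_P/(4H)$-representatives are distinct. One of these therefore has
$$\ell_P/(4H)\le\operatorname{rad}\le2(H+3)\ell_P.$$
Each atom arises in this way for $O_H(1)$ cubes, so $\#\mathcal T=O_H(N)$.

Let $P\notin\mathcal T$ with $u_P\ne0$. Write $\ell=\ell_P$ and choose an atom $z_0$ within $2\ell$ of $z_P$. Let $P^\pm$ be the cubes of side $H^{\pm1}\ell$ containing $z_0$. Let $v_\pm$ be standard cutoffs supported within $H^{\pm1}\ell$ of $z_0$ and equal to one within half that distance.

For $\varphi\in\mathcal F$, let $p$ be the Taylor polynomial of $\varphi_P$ of degree $k$ at $z_0$. At every atom,
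$$\varphi_P=p\,v_++(\varphi_P-p)v_-.$$
Rescaled to $P^+$, the first term is $O(H^k)$ times a member of $\mathcal F$. Rescaled to $P^-$, the second is $O(H^{-k-1})$ times such a member. Since $\gamma=k+\frac12$,
$$u_P\le CH^{-1/2}(u_{P^+}+u_{P^-}), \tag{8}$$
with $C$ independent of $H$.

A given cube equals $P^\pm$ for $O(1)$ cubes $P$, uniformly in $H$. For $P^-$ this is clear. For $P^+$ it holds because every atom of $P^+$ is within $3\ell$ of $z_P$.

Thus (8) reads $u\le u1_{\mathcal T}+Su$, where $S$ is a nonnegative matrix whose columns have $O(1)$ entries of size $O(H^{-1/2})$. For large $H$, $S$ is a strict contraction of $\ell^\theta$. Take $A=\sum_{j\ge0}S^j$. ∎

### 5.3. Recovering the measure from a cone

**Lemma 7.** *If $\varepsilon$ is small enough, there are numbers $W_P\ge1$ and $c=c(n,k)>0$ such that*
$$\sum_P(u_P/W_P)^2\lesssim1,\qquad\sum_{T\in\mathcal T}W_T^{\,c}\lesssim N+\#\mathcal T\quad\text{for every set }\mathcal T\text{ of cubes}.$$

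*Proof. Step 1: narrow gaps are rare.* Fix disjoint closed intervals $I_1,\dots,I_J\subset[-1,1]$ of equal length. Given $P$, rescale the atoms by $z\mapsto(z-z_P)/\ell_P$. Call an open interval $I$ a *gap* if $[-2,2]^{n-1}\times I$ contains no rescaled atom.

Let $\Lambda_P\le N+1$ be the least $\Lambda$ such that each $I_i$, when cut into $\Lambda$ equal parts, has a part that is a gap. We claim that for all large integers $t$,
$$\#\{P:\Lambda_P>t\}\lesssim N\,\frac{\log t}t. \tag{9}$$
Indeed, if $\Lambda_P>t$, then at least $t/2$ atoms within $2\ell_P$ of $z_P$ are $2\delta$-separated, for some $\delta\asymp\ell_P/t$. Their $\delta$-representatives are distinct, and only $O(1)$ of them have $\operatorname{rad}\ge\ell_P$. So at least $t/4$ atoms within $3\ell_P$ of $z_P$ have $\delta\le\operatorname{rad}<\ell_P$. Each atom does so for $O(\log t)$ cubes, which proves (9).

*Step 2: correcting a test function inside the gaps.* Fix $P$ and $\varphi\in\mathcal F$, and write $\Lambda=\Lambda_P$. In a gap of $I_i$ of length $\asymp1/\Lambda$, place a standard nonnegative bump $v_i$ of integral one.

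The matrix $(\int b^jv_i\,db)$, with $0\le j<J$ and $1\le i\le J$, has a uniformly bounded inverse. This is because its determinant is an average of Vandermonde determinants with separated, ordered nodes. So there are functions $c_i(a)$, bounded in $C^M$ and supported in $[-2,2]^{n-1}$, for which
$$\varphi'(a,b)=\varphi(a,b)-\sum_ic_i(a)v_i(b)$$
has $J$ vanishing moments in $b$. Then $\mu(\varphi'_P)=\mu(\varphi_P)$, and for $j\le J$,
$$|\nabla^j\hat\varphi'(\eta,\zeta)|\lesssim\min(1,|\zeta|)^{J-j}\langle\eta\rangle^{-M/2}\langle\zeta/\Lambda\rangle^{-M/2}. \tag{10}$$

Let $\varpi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Split $\varphi'=h+e$, where
$$\hat e=\varpi\big(\zeta/(\varepsilon|\eta|)\big)\hat\varphi'.$$
The $j$th derivatives of this cutoff are $O(|\zeta|^{-j})$. Hence $\hat h$ and $\hat e$ also satisfy (10), uniformly in $\varepsilon$.

*Step 3: the part outside the cone is small.* Let $e_i$, $i\ge0$, be the Littlewood–Paley pieces of $e$. The spectrum of $e_i$ has measure $O(\varepsilon2^{in})$, and $\langle\eta\rangle\asymp2^i$ on it. By (10),
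$$|\nabla^je_i(z)|\le C\varepsilon\,2^{i(j+n-M/2)}\langle z\rangle^{-J}\qquad(j\le M).$$
Here and below, $C$ is independent of $\varepsilon$ and $\Lambda$. Cut $e_i$ by a partition of unity at scale $2^{-i}$. Since $M/2-n-\gamma\ge J$, we get
$$\ell_P^\gamma|\mu(e_P)|\le C\varepsilon\sum_{P'}D(P,P')^{-J}u_{P'},\qquad D(P,P')=\frac{\max(\ell_P,\ell_{P'})+|z_P-z_{P'}|}{\min(\ell_P,\ell_{P'})}.$$
Note that $D(P,P'')\le3D(P,P')D(P',P'')$, and that $O(t^{n+1})$ cubes $P'$ satisfy $D(P,P')\le t$.

*Step 4: the part inside the cone.* The spectrum of $h$ lies in $\Gamma$, so $\mu(h_P)=\mu'(h_P)+\mu''(h_P)$. By (10), $|\widehat{h_P}(\xi)|\lesssim\ell_P^{n+J}|\xi|^J$. Lemma 5 with $s=J+n$ then gives $|\mu''(h_P)|\lesssim N^{C_0}\ell_P^{n+J}$.

Also, (10) gives $|\nabla^jh|\lesssim\Lambda^{C_1}\langle z\rangle^{-J}$ for $j\le C_1-1$. Choose a nearly extremal $\varphi$ for each $P$, so that $h$ now depends on $P$. For a sequence $(d_P)$, the sum of $d_P\ell_P^\gamma\Lambda_P^{-C_1}h_P$ over the cubes of one side $\ell$ has $H^j$ norm
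$$\lesssim\ell^{\,r-j}\Big(\sum_{\ell_P=\ell}d_P^2\Big)^{1/2}\qquad(j=0,\ C_1-1).$$
As $0<r<C_1-1$, the sum over all cubes has $H^r$ norm $\lesssim\|d\|_{\ell^2}$. By duality, the numbers $y_P=\ell_P^\gamma\Lambda_P^{-C_1}|\mu'(h_P)|$ satisfy $\|y\|_{\ell^2}\lesssim1$. Altogether,
$$u_P\le C_\varepsilon\big(\Lambda_P^{C_1}y_P+N^{C_0}\ell_P^{n+J}\big)+C\varepsilon\sum_{P'}D(P,P')^{-J}u_{P'}. \tag{11}$$

*Step 5: absorption.* Define
$$W_P=\max\Big\{1,\ N^{C_0}\ell_P^{J/2},\ \sup_{P'}\Lambda_{P'}^{C_1}D(P,P')^{-J/2}\Big\}.$$
Then $W_{P'}\le CD(P,P')^{J/2}W_P$. Dividing (11) by $W_P$ and applying Schur's test gives
$$\|u/W\|_{\ell^2}\le C'_\varepsilon+C\varepsilon\|u/W\|_{\ell^2}.$$
The left side is finite, so the first assertion holds once $C\varepsilon\le\frac12$.

For large $t$, (9) and the choice of $J$ yield
$$\#\{P:W_P>t\}\lesssim(N^{C_0}/t)^{2n/J}+\sum_{P':\,\Lambda_{P'}^{C_1}>t}\Lambda_{P'}^{1/2}\lesssim Nt^{-2c},$$
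where $2c=\min\{2n/J,\ 1/(3C_1)\}$. This implies the second assertion. ∎

### 5.4. Proof of Theorem 1

Choose $\theta\le\min\{\tau,\ c(1-\tau/2)\}$, and take $M$ so large that also $M\theta>n$.

Apply Lemma 3 i) and a partition of unity at scale $\ell_Q$ in the chart of $\mu_\nu$. With $\lambda_P$ the affine function labeled by $z_P$, this gives
$$|(\chi g_\nu)_Q|\lesssim\sum_{P:\ \ell_P=\ell_Q}\Delta(\lambda_P,Q)^{-M}u_P.$$
Combining this with Lemma 6, we obtain numbers $A'(Q,T)\ge0$ with
$$|(\chi g_\nu)_Q|\le\sum_{T\in\mathcal T}A'(Q,T)u_T,\qquad\sum_QA'(Q,T)^\theta\lesssim1.$$

Let $\mathcal E_\nu$ be the set of $Q$ such that $A'(Q,T)W_T>1$ for some $T\in\mathcal T$. By Lemma 7, $\#\mathcal E_\nu\lesssim\sum_TW_T^\theta\lesssim N$. Outside $\mathcal E_\nu$ we have $(A'W_T)^\tau\le(A'W_T)^\theta$. Since $\tau\le1$, Hölder's inequality and Lemma 7 give
$$\sum_{Q\notin\mathcal E_\nu}|(\chi g_\nu)_Q|^\tau\lesssim\sum_{T\in\mathcal T}(u_T/W_T)^\tau W_T^\theta\lesssim\Big(\sum_{T\in\mathcal T}W_T^{\,c}\Big)^{1-\tau/2}\lesssim N^{1-\tau/2}.$$

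Let $\mathcal E$ be the union of the sets $\mathcal E_\nu$ and of the $O(N)$ indices with $\ell_Q\ge N^{-1/n}$. By Lemma 1, $|(\chi p_0)_Q|\lesssim N^{C_0}\ell_Q^s$ for any fixed $s$. So $p_0$ contributes $O(1)$ outside $\mathcal E$, and (6) gives
$$\sum_{Q\notin\mathcal E}|(\chi g)_Q|^\tau\lesssim N^{1-\tau/2}.$$
Finally $\#\mathcal E\lesssim N$. Hölder's inequality and Lemma 1, applied to $\chi g$ itself, give the same bound for the sum over $\mathcal E$. ∎

## 6. A unified characterization of approximation rates

**Theorem 2.** *Let $0<\alpha<k+1$ and $1/\tau=\alpha+\frac12$. Let $f\in L^2$ have compact support in $\Omega$. Then:*

*i) $\displaystyle\sum_{N\ge1}\frac1N\big(N^\alpha E_N(f)\big)^\tau<\infty$ if and only if $\mathcal Rf\in B^{\,n\alpha+(n-1)/2}_{\tau,\tau}(S^{n-1}\times\mathbb R)$;*

*ii) $E_N(f)=O(N^{-\alpha})$ if and only if $\#\{Q:|f_Q|>t\}=O(t^{-\tau})$.*

*Proof.* Choose $\max(\alpha,\frac12)<\beta<k+1$ and put $1/\theta=\beta+\frac12$. The unit $\sigma_k$ has order $k+1$ by Proposition 2 below. Lemmas 1 and 2 and Proposition 1 give
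$$E_N(f)\lesssim K\big((f_Q),N^{-\beta}\big). \tag{12}$$

Conversely, take $\chi\in C_c^\infty(\Omega)$ with $\chi f=f$, and near-best approximants $g_j\in\Sigma_{2^j}(\sigma_k)$. Apply Lemma 1 to $\chi(f-g_m)$, and Theorem 1 to $g_0$ and to each $g_j-g_{j-1}$. This yields
$$K\big((f_Q),2^{-m\beta}\big)\lesssim2^{-m\beta}\Big(\|f\|_2^\theta+\sum_{j\le m}\big(2^{j\beta}E_{2^j}(f)\big)^\theta\Big)^{1/\theta}.$$

Since $\alpha<\beta$, the discrete Hardy inequality applies. It shows that $(2^{j\alpha}E_{2^j}(f))$ and $(2^{j\alpha}K((f_Q),2^{-j\beta}))$ belong to $\ell^\tau$ together, and to $\ell^\infty$ together. Now use (F2) and (2). ∎

**Remark 1.** The range of $\alpha$ is the natural one. A nonzero $f\in C_c^\infty(\Omega)$ satisfies the Besov condition for every $\alpha$. Yet $E_N(f)\gtrsim N^{-k-1}$, because a network restricted to a line is a spline with at most $N$ knots.

**Remark 2.** For an arbitrary $f\in L^2(\Omega)$ the same proof gives a local statement. The rate implies the condition for every $\chi f$ with $\chi\in C_c^\infty(\Omega)$. The condition for any compactly supported extension of $f$ implies the rate.

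We now pass to other activations.

**Definition 2.** An activation is *admissible of order $\kappa$* if it has order $\kappa$ and satisfies (4) for some $k$.

Let $\alpha_\sigma(f)$ be the supremum of the $\alpha$ for which $f$ is within $O(N^{-\alpha})$ in $L^2(\Omega)$ of networks in $\Sigma_N(\sigma)$ with weights of size $N^{O(1)}$. Let $\alpha_{\mathcal R}(f)$ be the supremum of the $\alpha$ for which the Besov condition of Theorem 2 holds.

**Theorem 3.** *Let $\sigma$ be admissible of order $\kappa$. Let $f$ have compact support in $\Omega$ and belong to $H^s$ for some $s>0$. Then*
$$\min\{\alpha_{\mathcal R}(f),\kappa\}\le\alpha_\sigma(f)\le\alpha_{\mathcal R}(f).$$

The second inequality is of the type obtained by Candès [16] for sigmoidal networks. The bound on the weights makes it much easier than Theorem 1.

*Proof.* Let $\alpha<\min\{\alpha_{\mathcal R}(f),\kappa\}$. In the expansion of Lemma 2, discarding the scales below $N^{-\alpha/s}$ costs $O(N^{-\alpha})$. The argument for (12) then gives error $O(N^{-\alpha})$ with weights of size $N^{O(1)}$.

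Conversely, suppose that $\|f-g_N\|_{L^2(\Omega)}\lesssim N^{-\alpha}$ with weights $O(N^A)$. Take $\chi\in C_c^\infty(\Omega)$ with $\chi f=f$. Let $\beta>\frac12$ and $1/\theta=\beta+\frac12$. Lemma 3 ii) gives
$$\|((\chi g_N)_Q)\|_{\ell^\theta}\lesssim N^{\beta+A'},\qquad A'=A(k+1)+\tfrac12.$$
Therefore $K((f_Q),t)\lesssim N^{-\alpha}+tN^{\beta+A'}$ for all $N$, and so $K((f_Q),t)\lesssim t^{\alpha/(\alpha+\beta+A')}$. By (F2) and (2),
$$\alpha_{\mathcal R}(f)\ge\frac{\alpha\beta}{\alpha+\beta+A'}.$$
Let $\beta\to\infty$. ∎

## 7. The standard activation functions are admissible

**Proposition 2.** *The unit $\sigma_k$ is admissible of order $k+1$, and the leaky ReLU is admissible of order $2$. The sigmoid, tanh, arctangent, softplus, ELU, GELU, SiLU and Mish are admissible of order $\infty$.*

The proof is in the Appendix. With Theorem 3, this answers the comparison question of [3] for shallow networks, as far as $L^2$ exponents with polynomially bounded weights are concerned. *The eight activations of infinite order have the same exponent $\alpha_{\mathcal R}(f)$ on each individual target of Theorem 3.* ReLU$^k$ shares this exponent until it saturates at $k+1$.

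## 8. Exact rates on Sobolev classes

Let $1\le q<2$, $\delta=\frac1q-\frac12$ and $s>n\delta$. On the unit ball of $W^{s,q}$, linear methods have $L^2$ exponent $s/n-\delta$, and $N$-term wavelet approximation has exponent $s/n$ [18]. Below saturation, shallow networks lie strictly between the two.

**Theorem 4.** *Let $\Omega$ be a bounded Lipschitz domain, and put*
$$\alpha=\min\Big\{\frac{s-n\delta}{n-1},\ \frac{s-(n-1)\delta}n\Big\}.$$
*If $\alpha<k+1$ and $s\ne(2n-1)\delta$, then*
$$\sup_{\|f\|_{W^{s,q}(\Omega)}\le1}E_N(f)\asymp N^{-\alpha}.$$
*In all cases the supremum is $N^{-\min\{\alpha,k+1\}+o(1)}$.*

For example, for ReLU on $W^{2,1}$ in the plane, the linear, network and wavelet exponents are $\frac12$, $\frac34$ and $1$.

*Proof. Upper bound.* Extend $f$ with fixed compact support and expand it in wavelets in the variable $x$, enlarging $B$ if necessary. At scale $1/R$ the coefficients have $\ell^q$ norm $\lesssim R^{-s+n\delta}$. Rank them by size. For dyadic $m<R$, let $f_{R,m}$ collect the ranks in $[m,2m)$, and let $f_{R,R}$ collect the rest. Then
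$$\|f_{R,m}\|_2\lesssim R^{-s+n\delta}m^{-\delta}.$$

Put $X=mR^{n-1}$. At scale $\ell$ there are $O(\ell^{-n})$ plates, and one wavelet meets $O(\ell^{1-n}(1+1/(R\ell)))$ of them. So $f_{R,m}$ has $O(X\max(1,1/(R\ell))^n)$ nonzero plate coefficients at that scale. By Lemma 1 with large positive and negative exponents, their $\ell^2$ norm is $\lesssim\min(R\ell,1/(R\ell))^M\|f_{R,m}\|_2$. With $\beta,\theta$ as in the proof of Theorem 2, it follows that
$$\|((f_{R,m})_Q)\|_{\ell^\theta}\lesssim X^\beta\|f_{R,m}\|_2.$$

If $s<(2n-1)\delta$, then $\alpha<\delta$ and
$$R^{-s+n\delta}m^{-\delta}=X^{-\alpha}m^{\alpha-\delta}.$$
If $s>(2n-1)\delta$, then $\alpha>\delta$ and the same quantity equals $X^{-\alpha}(m/R)^{\alpha-\delta}$. In both cases, the norms of the blocks with a given dyadic $X$ add up to $O(X^{-\alpha})$. Splitting at $X=N$ gives $K((f_Q),N^{-\beta})\lesssim N^{-\alpha}$. We conclude by (12), which requires only support in $B$.

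*Lower bound.* Take $m=1$ or $m=R$, and again put $X=mR^{n-1}$. Choose $m$ wavelets of scale $1/R$, supported in a fixed ball compactly contained in $\Omega$, whose centers $x_i$ are $\gtrsim m^{-1/n}$ apart. Let $f$ be their sum with random signs. Then
$$\|f\|_2^2=m,\qquad \|f\|_{W^{s,q}}\lesssim R^{s-n\delta}m^{1/q}.$$

By Lemma 1 with exponents $\pm1$, we have $\sum'f_Q^2\gtrsim m$, where the prime restricts the sum to a fixed band $\ell_Q\asymp1/R$. In this band, each wavelet has plate coefficients $O(R^{-(n-1)/2})$ and meets $O(R^{n-1})$ plates. Two of the wavelets share $O(R^{n-2}/|x_i-x_j|)$ plates. Since $\sum_{i\ne j}|x_i-x_j|^{-1}\lesssim m^2$,
$$\mathbb E\,{\sum}'f_Q^4\lesssim R^{2-2n}\big(mR^{n-1}+m^2R^{n-2}\big)\lesssim m^2/X.$$
Fix signs attaining this bound, and fix $\chi\in C_c^\infty(\Omega)$ equal to one on the ball.

Suppose that $g\in\Sigma_N(\sigma_k)$ and $\|f-g\|_{L^2(\Omega)}\le\epsilon\|f\|_2$ with $\epsilon\le1$. Hölder's inequality and Theorem 1 with $\tau=4/3$ give
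$$m\lesssim{\sum}'|f_Q(\chi g)_Q|+\epsilon m\lesssim(N/X)^{1/4}m+\epsilon m.$$
This is impossible when $\epsilon$ and $N/X$ are small constants. After normalizing $f$, the error is therefore $\gtrsim R^{-s+n\delta}m^{-\delta}$ with $mR^{n-1}\asymp N$. The choices $m=1$ and $m=R$ give the two exponents in $\alpha$.

The lower bound holds for every $s$. The last assertion follows from it, from Remark 1, and from the upper bound for smaller values of $s$. ∎

## 9. Conclusions

The $L^2$ approximation rate of a shallow network is determined by the Besov regularity of the Radon transform of its target. For rectified polynomial units the description is exact and the weights are unrestricted. For the other standard activations it determines the exponent under polynomially bounded weights, and the exponent is the same for all of them below saturation.

Three questions remain open here. They are the characterization up to the boundary of $\Omega$, its analogue in $L^p$ for $p\ne2$, and the effect of superpolynomial weights for smooth activations.

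## Appendix. Proof of Proposition 2

Condition (4) is immediate for $\sigma_k$, the leaky ReLU, the ELU and the arctangent. For the sigmoid and tanh, $\sigma'$ is a Schwartz function with nonzero integral. For softplus, GELU, SiLU and Mish, the same is true of $\sigma''$. This gives (4) in the remaining cases. It remains to find the orders.

*Piecewise polynomial units.* The $(k+1)$st difference of $\sigma_k$ is a multiple of the B-spline of degree $k$. Spline quasi-interpolation therefore gives order $k+1$. The second difference of the leaky ReLU is a multiple of the linear B-spline, which gives order $2$.

*ELU.* Here $\sigma(t)=t$ for $t>0$ and $\sigma(t)=a(e^t-1)$ for $t\le0$, with $a\ne0$. For $j\ge2$ and $0<h\le1$,
$$\frac1{ah^j}\sum_{i=0}^j(-1)^i\binom ji\sigma(iht)=\Big(\frac{1-e^{ht}}h\Big)^j1_{t<0}.$$
On bounded sets this differs from $\sigma_j(-t)$ by $O(h)$. For $t<0$ its $(j+1)$st derivative is $O(he^{ht})$. So its $(j+1)$st difference is within $O(h^{1/2})$ in $L^2(\mathbb R)$ of a nonzero multiple of the B-spline of degree $j$. Taking $h$ to be a large negative power of $m$ gives order $j+1$ for every $j$.

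*Smooth units.* We use the bell functions and quadrature of [3]. Let $\mathcal B$ be the first or second central difference of $\sigma$, according to which derivative is integrable, normalized to have integral one. Then $\hat{\mathcal B}$ decays rapidly and is smooth on each closed half-line. This includes the arctangent, for which $\widehat{\sigma'}=\pi e^{-|\xi|}$.

Given $l$, choose $c_1,\dots,c_l$ with $\sum_ic_i=1$ and $\sum_ic_ii^j=0$ for $1\le j<l$. The kernel
$$G=\sum_ic_ii^{-1}\mathcal B(\cdot/i)$$
satisfies $\hat G(\xi)=1+O(|\xi|^l)$. For smooth compactly supported $\psi$, the network
$$h\sum_{j\in\mathbb Z}\psi(jh^2)\,G\big((t-jh^2)/h\big)$$
has $O(h^{-2})$ neurons and weights $O(h^{-1})$. By Poisson summation, its Fourier transform is $\hat G(h\xi)\sum_j\hat\psi(\xi+2\pi j/h^2)$. Its $L^2$ distance from $\psi$ is therefore $O(h^l)$ when $\psi$ is sufficiently smooth. Since $l$ is arbitrary, the order is infinite. ∎
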